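# The Resolution Limit of Random Illumination under Multiple Scattering

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far random illumination can beat the Rayleigh limit when the Born approximation is dropped. The objects are passive point scatterers on a planar lattice of $N$ sites and spacing $\ell$, coupled through the Foldy–Lax equations. If $\lambda$ is the wavelength and $\ell_R$ the Rayleigh length, the resolution limit is of order $\sqrt{\lambda\ell_R}$.

Above this spacing, a thresholding method localizes any $s$ scatterers exactly from $O(s\log N)$ noisy data, once the numbers of probes and sensors exceed thresholds independent of $s$. No weak-scattering assumption is made. Below this spacing, there is an object in which a scatterer of full strength is hidden from the whole aperture, up to an exponentially small error, under every illumination.

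## 1. Introduction

An aperture $A$ at distance $z_0$ from the object plane resolves details down to the Rayleigh length

$$\ell_R=\frac{\lambda z_0}{A}.\tag{1}$$

Fannjiang [8] showed that random illumination removes this limit. In his set-up, point scatterers lie on a lattice of $N$ sites and spacing $\ell$. They are probed by $p$ fields with independent random phases at the sites and observed by $n$ sensors. The Born approximation gives a linear model

$$Y=\Phi X+E,\tag{2}$$

where $X$ is the vector of reflectivities, $\Phi$ has unit columns and $E$ is Gaussian noise of variance $\sigma^2$. The following is a special case of [8, Theorem 2 and Remark 3].

**Proposition 1.** *In the model (2), let $n=1$, $C\log^4N\le p\le N^{1/3}$ and $s\le cp/\log N$. Let $X$ be drawn from the generic real $s$-sparse ensemble, with nonzero entries larger than $8\sigma\sqrt{2\log N}$ in modulus. Then the Lasso recovers the support with probability tending to one as $N\to\infty$.*

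The spacing $\ell$ does not appear in this statement. But as $\ell$ decreases, the scatterers illuminate one another more strongly, and the Born approximation fails. We ask whether the superresolution survives, and down to what spacing.

The answer is a new criterion:

$$\ell\asymp\sqrt{\lambda\ell_R},\qquad\text{that is,}\qquad \frac{A\ell^2}{z_0\lambda^2}\asymp1.\tag{3}$$

Above this spacing, exact localization is guaranteed with the same order of data as in the Born theory (Theorem 1). Below it, no choice of illuminations, sensors or algorithm gives such a guarantee (Theorem 2). The best superresolution factor $\ell_R/\ell$ is thus of order $\sqrt{z_0/A}$. The limiting spacing is much larger than $\lambda$, so it is not caused by diffraction of the probes.

A rough count suggests (3). A resonant scatterer excites another at distance $\rho$ with relative amplitude about $\lambda/\rho$. Summed over a Rayleigh cell, these amplitudes give $\lambda\ell_R/\ell^2$. Two things must be shown to turn this count into a theorem. First, the scatterers outside the cell must be harmless, although the same sum over them diverges. Second, those inside must be able to cancel a signal to high accuracy without supplying energy.

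Random masks are also analyzed in [3], in a linear model. For multiple scattering, the closest earlier work is [7]. With one incident wave or one sensor, the problem there is linear in the induced sources. Recovery requires that no scatterer be in shadow, and stability is proved when the interaction matrix has absolute row sums below $1/2$. Chai, Moscoso and Papanicolaou [5] describe this screening effect and mitigate it with several illuminations. Gilbert, Levinson and Schotland [9] analyze a nonlinear thresholding iteration under coherence and weak-scattering conditions. Alberti, Petit and Santacesaria [1] control the linearization error off the grid. Multiple scattering can also help resolution [13], whereas our concern is the worst case. We know of no earlier result that identifies the limit (3), in either direction.

Several ingredients are borrowed. The optical theorem for point scatterers is classical (see [12]). The planar symbol of the Green function lies in a sector, a fact that underlies coercivity estimates for flat screens [6]; we use a lattice form of it. Cancelling low-order coefficients is a known route to near-cloaking [2]. Our estimator combines One-Step Thresholding (OST) [4] with the median of means [10].

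Section 2 describes the scattering model. Section 3 states the main results and reduces them to three lemmas. Section 4 proves the backprojection bound, and Section 5 gives two bounds on the Green matrix. These are used in Section 6 to show that every scatterer is visible, and in Section 7 to construct the screen. Section 8 concludes.

## 2. Point scatterers and multiple scattering

Throughout, $c,C$ are positive absolute constants and $c_b,C_b$ depend only on $b$. Their values may change from line to line. For vectors and matrices, $\|\cdot\|$ is the Euclidean or operator norm.

Let $\mathcal L=\{1,\dots,\sqrt N\}^2$, $N\ge4$, with site $j$ located at $(\ell j,0)\in\mathbb R^3$. Put

$$\omega=2\pi/\lambda,\qquad \kappa=\omega\ell,\qquad f=\ell_R/\ell .$$

Thus (3) reads $f\asymp\kappa$. We normalize the reflectivity $\tau_j$ as $X_j=\omega\tau_j/4\pi$ and write $\mathcal S$ for the support of $X$. The Green matrix on $\mathbb Z^2$ is

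$$G_{jm}=g_{j-m},\qquad g_m=\frac{e^{i\kappa|m|}}{\kappa|m|}\quad(m\neq0),\qquad g_0=0 .$$

Write $G=G_R+iG_I$, with $G_R,G_I$ real symmetric.

The object is *passive* if no scatterer radiates more energy than it removes from the field. This means

$$\operatorname{Im}X_j\ge|X_j|^2,\qquad\text{equivalently}\qquad |X_j-i/2|\le1/2 .\tag{4}$$

An incident field $u$ induces sources $q$, supported on $\mathcal S$, that solve the Foldy–Lax equations

$$q_j=X_j\big(u_j+(Gq)_j\big),\qquad j\in\mathcal S.\tag{5}$$

Equivalently, $(D-G)q=u$ on $\mathcal S$, where $D_j=1/X_j$. By (4), $\operatorname{Im}D_j\le-1$.

**Lemma 1.** *Let $\kappa\ge2\pi$ and let $X$ be passive. Then (5) has a unique solution $q=Tu$, and*

$$\|q\|^2\le4\pi|q^*u|,\qquad q^*G_Iq\le|q^*u| .\tag{6}$$

*In particular $\|T\|\le4\pi$.*

*Proof.* Let $\hat q(\xi)=\sum_m q_me^{-i\xi\cdot m}$. On $\mathbb R^2$ we have

$$\frac{\sin\kappa|x|}{\kappa|x|}=\int e^{i\xi\cdot x}\mu_1(\xi)\,d\xi,\qquad \mu_1(\xi)=\frac{\mathbf 1_{|\xi|<\kappa}}{2\pi\kappa\sqrt{\kappa^2-|\xi|^2}} .$$

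The disk $|\xi|<\kappa$ contains at least $\kappa^2/8\pi^2$ disjoint period cells of $\hat q$, and $\mu_1\ge1/(2\pi\kappa^2)$ on it. Hence any solution satisfies

$$-\operatorname{Im}(q^*u)\ge\|q\|^2+q^*G_Iq=\int|\hat q|^2\mu_1\ge\frac{\|q\|^2}{4\pi}.$$

This gives (6) and uniqueness, hence also existence. ∎

The matrix $T$ is symmetric and supported on $\mathcal S\times\mathcal S$. For $j\in\mathcal S$, let $T'$ be the corresponding matrix when scatterer $j$ is removed. Block inversion gives

$$T=T'+T_{jj}(e_j+q)(e_j+q)^{\mathsf T},\qquad q=T'Ge_j,\qquad T_{jj}=\frac1{D_j-(Gq)_j}.\tag{7}$$

Here $q$ is the response of the other scatterers to a unit source at $j$.

As in [8], propagation to the sensor plane is paraxial. Up to a known factor, a sensor at $\mathbf x\in[0,A]^2$ records $a_\nu^{\mathsf T}Tu$, where

$$a_\nu(j)=\exp\Big(\frac{i\omega\ell^2|j|^2}{2z_0}-i\nu\cdot j\Big),\qquad \nu=\frac{\omega\ell\,\mathbf x}{z_0}\in\Big[0,\frac{2\pi}f\Big]^2 .$$

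With sensors $\nu_1,\dots,\nu_n$ and illuminations $u_1,\dots,u_p$, the data are

$$Y_{lk}=\frac{1}{\sqrt{np}}\,a_{\nu_l}^{\mathsf T}Tu_k+E_{lk},\qquad E_{lk}\ \text{i.i.d. }CN(0,\sigma^2).\tag{8}$$

Replacing $T$ by $\operatorname{diag}(X)$ gives the Born model (2).

## 3. Main results for point objects

We use the random set-up of [8]. The values $u_k(j)$ are independent and uniform on the unit circle. The $\nu_l$ are independent and uniform on $\frac{2\pi}{f\sqrt N}\{1,\dots,\sqrt N\}^2$. For the first theorem $f$ is a positive integer, and a *Rayleigh cell* is any $f\times f$ block of sites.

Define the backprojection from sensor $l$ by

$$Z_{jl}=\sqrt{\frac np}\;\overline{a_{\nu_l}(j)}\sum_{k=1}^pY_{lk}\,\overline{u_k(j)} .$$

Its average over $l$ is the OST statistic $(\Phi^*Y)_j$. We use a robust average instead. Form $J=\lceil32\log N\rceil$ disjoint groups of $\lfloor n/J\rfloor$ sensors and average $Z_{jl}$ within each group. Let $Z_j$ be the median of these averages, taken separately for real and imaginary parts. The *median OST* returns

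$$\hat{\mathcal S}=\{j:|Z_j|>\tau_*\}.$$

**Theorem 1.** *Let $0<b\le1$ and suppose*

$$\ell\ge C_b\sqrt{\lambda\ell_R}.\tag{9}$$

*Let $X$ be any passive object with $s$ scatterers, at most $r$ in each Rayleigh cell, and with $|X_j|\ge b$ on $\mathcal S$. Suppose*

$$n\ge C_b\log(ef)\log N,\qquad p\ge C_b\,r\log N,\qquad np\ge C_b\,s\log N,\qquad \sigma\le\frac{c_b}{\sqrt{\log N}}.\tag{10}$$

*Then the median OST, with a threshold depending only on $b$, gives $\hat{\mathcal S}=\mathcal S$ with probability at least $1-1/N$.*

**Remark 1.** The object is fixed in advance, but it need not be random or sparse, and $r\le f^2$ always. Condition (9) involves neither $s$ nor $N$. By contrast, the row-sum condition of [7] fails for a filled square as soon as $s\ge C_b\kappa^2$. When $f=1$, the proof needs only $\ell\ge\lambda$ in place of (9).

*Proof of Theorem 1.* Introduce the coherence matrix of the aperture and its seminorm:

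$$K_{jm}=\mathbb E\,\overline{a_\nu(j)}a_\nu(m),\qquad \|w\|_K^2=w^*Kw=\mathbb E|a_\nu^{\mathsf T}w|^2 .$$

We use two lemmas, proved in Sections 4 and 6.

**Lemma 2.** *Let $\kappa\ge2\pi$ and $n\ge J$. With probability at least $1-1/N$, for all $j\in\mathcal L$,*

$$|Z_j-(KT)_{jj}|\le C\sqrt{\log N}\left(\frac{\|Te_j\|_K}{\sqrt n}+\sqrt{\frac rp}+\sqrt{\frac s{np}}+\sigma\right).$$

**Lemma 3.** *Let $\kappa\ge2\pi$, and let $f=1$ or $f\le c_b\kappa$. Then for all $j\in\mathcal S$,*

$$|(KT)_{jj}|\ge c_b,\qquad \|Te_j\|_K^2\le C_b\log(ef).$$

Since $f/\kappa=\lambda\ell_R/(2\pi\ell^2)$ and $f\ge1$, condition (9) implies the hypotheses of Lemma 3. Let $\tau_*$ be half of the lower bound in that lemma. For $j\notin\mathcal S$ we have $Te_j=0$, so $(KT)_{jj}=0$. By (10), the error in Lemma 2 is less than $\tau_*$ at every site. Thresholding therefore returns $\mathcal S$. ∎

The second result shows that (9) is sharp up to the constant.

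**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Suppose*

$$\ell\le c\sqrt{\lambda\ell_R}.$$

*Let $d$ be an integer with $1\le d\le c(\ell_R/\lambda)^{1/1200}$, and let the lattice have side length at least $d\,\ell_R$. Then there are two passive objects that differ only by one scatterer, of the maximal modulus $|X_j|=1$. They have at most $d^2\ell_R/\lambda$ scatterers, all of modulus at least $1/4$, and their matrices $T,T'$ satisfy*

$$|a_\nu^{\mathsf T}(T-T')u|\le e^{-d}\|u\|_\infty\tag{11}$$

*for every $\nu\in[0,2\pi/f]^2$ and every incident field $u$.*

*Consequently, for any $n$ and $p$, any sensors in the aperture and any illuminations with $\|u_k\|_\infty\le1$, every method misidentifies the support of one of the two objects with probability at least $\frac12(1-e^{-d}/\sigma)$.*

**Remark 2.** Let $\ell_R/\lambda\to\infty$, with $N$ polynomial in $\ell_R/\lambda$ and $d$ as large as allowed. Then exact localization fails even at noise level $\sigma=N^{-a}$, for any fixed $a$. The failure is due entirely to multiple scattering. In the Born model $(KT)_{jj}=X_j$, so the proof of Theorem 1 works for every $f$.

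**Remark 3.** Lemma 4 below, with $d=1$ and $\kappa$ large, hides a scatterer *exactly* from one given sensor using $C\kappa^2$ others. This count is sharp. If $s\le c\kappa^2$, then $\max_j\sum_{m\in\mathcal S}|G_{mj}|\le C\sqrt s/\kappa\le1/3$. Hence $\|q\|_1\le1/2$ in (7), and $|a_\nu^{\mathsf T}(e_j+q)|\ge1/2$. So the single-sensor camera of Proposition 1 can first be blinded at $s\asymp(\ell/\lambda)^2$, however many probes are used.

*Proof of Theorem 2.* Let $\mathcal P_d$ be the space of complex polynomials in two variables of degree less than $d$ in each. The following lemma is proved in Section 7.

**Lemma 4.** *There are absolute constants $C_0\ge2\pi$ and $C_1\ge1$ with the following property. Let $\kappa\ge C_0d^{600}$ and $R=\lceil C_1d\kappa\rceil$, and let $Q$ be a real polynomial of degree at most two. Then there is an object on $B'=\{m\in\mathbb Z^2:0<|m|_\infty\le R\}$, with $|X_m-i/2|\le1/4$ and matrix $T'$, such that $w=e_0+T'Ge_0$ satisfies*

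$$\|w\|_1\le Cd,\qquad \sum_mw_me^{iQ(m)}P(m)=0\quad\text{for all }P\in\mathcal P_d .\tag{12}$$

Fix a small absolute constant $\varepsilon$ and take $c\le\varepsilon$. Choose an integer $M\ge1$ such that

$$\tfrac12\varepsilon\sqrt{\lambda\ell_R}\le\ell':=M\ell\le\varepsilon\sqrt{\lambda\ell_R}.$$

We work on a sublattice $j_0+Mm$, whose parameter is $\kappa'=\omega\ell'\ge\pi\varepsilon\sqrt{\ell_R/\lambda}$. If $c$ is small enough in terms of $\varepsilon$, then $\kappa'\ge C_0d^{600}$.

Fix $\nu_0$ in the aperture. Apply Lemma 4 with $\kappa'$ and with $e^{iQ(m)}=a_{\nu_0}(j_0+Mm)$. We have

$$R\ell'\le C\varepsilon^2d\,\ell_R,\qquad (2R+1)^2\le C\varepsilon^2d^2\ell_R/\lambda .$$

So for small $\varepsilon$ the object fits in $\mathcal L$ for a suitable $j_0$, and it has the stated size. It is passive, with $|X_m|\ge1/4$. The second object is obtained by adding the scatterer $X_{j_0}=i$.

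For $\nu$ in the aperture,

$$a_\nu(j_0+Mm)=e^{-i(\nu-\nu_0)\cdot j_0}\,e^{iQ(m)}\,e^{-it(m)},\qquad t(m)=M(\nu-\nu_0)\cdot m,$$

and $|t(m)|\le4\pi R\ell'/\ell_R\le C\varepsilon^2d$ on $B'$. The Taylor polynomial of $e^{-it(m)}$ of degree $d-1$ belongs to $\mathcal P_d$. Its error is at most $|t|^d/d!\le(C\varepsilon^2)^d$. By (12),

$$|a_\nu^{\mathsf T}w|\le Cd\,(C\varepsilon^2)^d .$$

Now (7) and Lemma 1 give

$$|a_\nu^{\mathsf T}(T-T')u|\le4\pi|a_\nu^{\mathsf T}w|\,\|w\|_1\|u\|_\infty\le Cd^2(C\varepsilon^2)^d\|u\|_\infty .$$

This implies (11) for small $\varepsilon$.

By (11), the two noiseless data vectors in (8) are within Euclidean distance $e^{-d}$. The two Gaussian laws are therefore within total variation distance $e^{-d}/\sigma$, which proves the last assertion. ∎

## 4. Backprojection bound: proof of Lemma 2

We first show the large sieve inequality

$$\|w\|_K^2\le Cr\|w\|^2\qquad\text{for }w\text{ supported on }\mathcal S.\tag{13}$$

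Let $v_j=a_0(j)w_j$, so that $a_\nu^{\mathsf T}w=\hat v(\nu)$. Put $h=\lceil f/2\rceil$ and $v'=h^{-2}\,v*\mathbf 1_{\{0,\dots,h-1\}^2}$. On $[0,2\pi/f]^2$ the multiplier of this averaging is at least $c$ in modulus.

The sensor frequencies form a fraction $f^{-2}$ of the frequencies of the group $(\mathbb Z/f\sqrt N\mathbb Z)^2$, and the support of $v'$ embeds in this group. Parseval's identity gives

$$\mathbb E|\hat v(\nu)|^2\le C\,\mathbb E|\hat v'(\nu)|^2\le Cf^2\|v'\|^2 .$$

Each entry of $v'$ involves at most $r$ nonzero entries of $v$. So $\|v'\|^2\le rh^{-2}\|v\|^2$ by Cauchy–Schwarz, and (13) follows.

Now fix $j$. By (8),

$$Z_{jl}=\overline{a_{\nu_l}(j)}\,a_{\nu_l}^{\mathsf T}T(e_j+\zeta)+E'_l,$$

where

$$\zeta_j=0,\qquad \zeta_m=\frac1p\sum_ku_k(m)\overline{u_k(j)}\quad(m\ne j).$$

Given the sensors and illuminations, the $E'_l$ are i.i.d. $CN(0,n\sigma^2)$.

The coordinates of $\sqrt p\,\zeta$ are independent, centered and uniformly subgaussian. We apply the Hanson–Wright inequality [11, Theorem 2.1] to their real and imaginary parts. For any fixed matrix $V$ it gives, with probability at least $1-N^{-4}$,

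$$\|V\zeta\|\le Cp^{-1/2}\big(\|V\|_F+\|V\|\sqrt{\log N}\big).$$

By (13), Lemma 1 and $K_{mm}=1$,

$$\|K^{1/2}T\|\le C\sqrt r,\qquad \|K^{1/2}T\|_F\le C\sqrt s,\qquad \|e_j^{\mathsf T}KT\|\le C\sqrt r .$$

Hence, with probability at least $1-2N^{-4}$,

$$|(KT\zeta)_j|\le C\sqrt{\frac{r\log N}p},\qquad \|T\zeta\|_K^2\le C\,\frac{s+r\log N}p .\tag{14}$$

Condition on illuminations satisfying (14). The $Z_{jl}$ are then i.i.d. in $l$. Their mean is $(KT)_{jj}+(KT\zeta)_j$, and their variance is at most

$$v_*=2\|Te_j\|_K^2+2\|T\zeta\|_K^2+n\sigma^2 .$$

By Chebyshev's inequality, each group average is within $C\sqrt{Jv_*/n}$ of the mean with probability at least $3/4$. By Hoeffding's inequality, more than half of the groups have this property, except with probability $e^{-J/8}\le N^{-4}$. In that case $Z_j$ is also within $C\sqrt{Jv_*/n}$ of the mean.

Combining this with (14) and $n\ge\log N$ gives the stated bound at $j$. A union bound over $j$ completes the proof. ∎

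## 5. Green matrix bounds

In this section $\kappa\ge2\pi$, and all sequences on $\mathbb Z^2$ are finitely supported.

### 5.1. Energy bound

**Lemma 5.** *For $\delta=C\kappa^{-1/2}$ with a suitable $C$, the real symmetric matrices*

$$H_1=G_I+\delta I,\qquad H_2=G_R+G_I+\delta I$$

*are positive semidefinite. With $\mathcal E(q)=\|q\|^2+q^*H_1q+q^*H_2q$, we have for all $j$*

$$|(Gq)_j|\le C\,\frac{\sqrt{\log\kappa}}{\kappa}\,\mathcal E(q)^{1/2}.\tag{15}$$

*Proof.* For $\operatorname{Re}z>0$, the Sommerfeld–Weyl formula states that, as distributions on $\mathbb R^2$,

$$\frac{e^{-z|x|}}{\kappa|x|}=\int e^{i\xi\cdot x}\,\Gamma_z(\xi)\,d\xi,\qquad \Gamma_z(\xi)=\frac1{2\pi\kappa\sqrt{|\xi|^2+z^2}} .$$

It extends to the limit $z\to-i\kappa$. There $\Gamma_{-i\kappa}=i\mu_1$ inside the disk $|\xi|<\kappa$, and $\Gamma_{-i\kappa}>0$ outside. Define

$$\mu_2=|\Gamma_{-i\kappa}|-\Gamma_\kappa=\frac1{2\pi\kappa}\Big(\big||\xi|^2-\kappa^2\big|^{-1/2}-\big(|\xi|^2+\kappa^2\big)^{-1/2}\Big).$$

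This function is nonnegative and has integral $2$. Its transform is $(\cos\kappa|x|+\sin\kappa|x|-e^{-\kappa|x|})/(\kappa|x|)$. Therefore

$$\int|\hat q|^2\mu_1=q^*(I+G_I)q,\qquad \int|\hat q|^2\mu_2=q^*(2I+G_R+G_I-W)q.\tag{16}$$

Here $W$ has zero diagonal and off-diagonal entries $e^{-\kappa|j-m|}/(\kappa|j-m|)$, so $\|W\|\le C/\kappa$.

Let $\mu$ be $\mu_1$ or $\mu_2$. It is radial, nondecreasing in the radius on $[0,\kappa)$, and nonincreasing on $(\kappa,\infty)$. Every $y\in\mathbb R^2$ is within $\rho=\pi\sqrt2$ of its nearest point in $\xi+2\pi\mathbb Z^2$. The value of $\mu$ at that point is at least $\mu(|y|-\rho)$ when $\rho<|y|<\kappa-\rho$. It is at least $\mu(|y|+\rho)$ when $|y|>\kappa+\rho$. Integrating in $y$ gives

$$4\pi^2\sum_{m\in\mathbb Z^2}\mu(\xi+2\pi m)\ge\Big(1-\frac\rho\kappa\Big)\int_{||y|-\kappa|>2\rho}\mu\ \ge\ \int\mu-C\kappa^{-1/2}.$$

Since $\hat q$ is periodic, it follows that

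$$\int|\hat q|^2\mu\ge\Big(\int\mu-C\kappa^{-1/2}\Big)\|q\|^2 .$$

With (16), this proves the first assertion. Identity (16) also gives

$$\int|\hat q|^2(\mu_1+\mu_2)\le C\mathcal E(q).\tag{17}$$

To prove (15), put $\eta=\kappa^{-3}$ and $z=\eta-i\kappa$. For $m\neq0$, split

$$g_m=\frac{e^{-z|m|}}{\kappa|m|}+h(m),\qquad h(x)=\int e^{i\xi\cdot x}F(\xi)\,d\xi,\qquad F=\Gamma_{-i\kappa}-\Gamma_z .$$

The first part has $\ell^2$ norm at most $C\sqrt{\log\kappa}/\kappa$, so its contribution satisfies (15).

For the second part, let $t=|\xi|^2-\kappa^2$. Then $|\xi|^2+z^2=t+\eta^2-2i\kappa\eta$, which has modulus at least $c|t|$. Using the mean value theorem when $|t|>C\kappa\eta$, we get

$$|F|\le C\kappa^{-1}|t|^{-1/2}\min(1,\kappa\eta/|t|).$$

Hence $\int|F|\le C\sqrt{\eta/\kappa}=C\kappa^{-2}$.

Also $|F|\le C(\mu_1+\mu_2)$. This is clear for $t<0$. For $t>0$ it follows from $\mu_2\ge c\kappa^{-1}t^{-1/2}\min(1,\kappa^2/t)$. By Cauchy–Schwarz and (17),

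$$\Big|\sum_mh(j-m)q_m\Big|\le\int|F||\hat q|\le C\kappa^{-1}\mathcal E(q)^{1/2}.$$

The term $m=j$, which must be removed from this sum, equals $\eta q_j/\kappa$. It also satisfies (15). ∎

### 5.2. Local operator norm bound

We use van der Corput's third derivative test [14, Theorem 5.11].

**Proposition 2.** *Let $\phi$ be real and $C^3$ on an interval of length $L\ge1$, with $\Delta\le|\phi'''|\le h\Delta$. Then the sum of $e^{i\phi(m)}$ over the integers in the interval is $O(h^{1/2}L\Delta^{1/6}+L^{1/2}\Delta^{-1/6})$.*

Set $\gamma=1/50$. For a polynomial $P$, write $\|P\|_R=\max_{[-R,R]^2}|P|$.

**Lemma 6.** *Let $1\le R\le4\kappa^{1+\gamma}$ and $P\in\mathcal P_d$, and let $Q$ be a real polynomial of degree at most two. Then*

$$\Big|\sum_{|m|_\infty\le R}g_me^{iQ(m)}P(m)\Big|\le Cd\,\kappa^{-\gamma}\|P\|_R.\tag{18}$$

*If $B$ is a square of half-side at most $2\kappa^{1+\gamma}$, the restriction of $G$ to $B\times B$ satisfies*

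$$\|G_{BB}\|\le C\kappa^{-\gamma}.\tag{19}$$

*Proof.* Assume $\|P\|_R=1$. Put $\beta=1/48$ and $U=\kappa^{1-\beta}$. The terms with $\min(|m_1|,|m_2|)\le U$ contribute at most $CU\kappa^{-1}\log\kappa\le C\kappa^{-\gamma}$ in absolute value.

For the other terms, fix $m_2$ with $U<|m_2|\le R$. On each of the intervals $U<\pm x\le R$, consider

$$\phi(x)=\kappa\sqrt{x^2+m_2^2}+Q(x,m_2).$$

Then $|\phi'''|=3\kappa|x|m_2^2(x^2+m_2^2)^{-5/2}$, so

$$c\kappa^{-1-8\beta}\le|\phi'''|\le3\kappa^{-1+2\beta}.$$

By Proposition 2, all partial sums of $e^{i\phi}$ on these intervals are $O(\kappa^{5/6+5\beta})$.

The real and imaginary parts of $P(\cdot,m_2)$ have at most $d$ intervals of monotonicity. So the weight $P(m)/(\kappa|m|)$ has maximum and total variation at most $Cd/(\kappa U)$ on each interval. Summing by parts, and then over $m_2$, bounds these terms by

$$CR\,\frac d{\kappa U}\,\kappa^{5/6+5\beta}\le Cd\,\kappa^{-1/6+7\beta}=Cd\,\kappa^{-1/48}.$$

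This proves (18).

The matrix $G_{BB}$ is a compression of convolution with $g\,\mathbf 1_{|m|_\infty\le4\kappa^{1+\gamma}}$. The symbol of this convolution is bounded by (18), with $P=1$ and $Q$ linear. This proves (19). ∎

## 6. Visibility bound: proof of Lemma 3

Fix $j\in\mathcal S$, and let $q=T'Ge_j$ as in (7). We first bound the energy of $q$, uniformly in the number of scatterers.

The vector $q$ solves (5) on $\mathcal S\setminus\{j\}$ with $u=Ge_j$. Taking the real part of $q^*(D-G)q=q^*u$ gives

$$q^*G_Rq\le b^{-1}\|q\|^2+|q^*u| .$$

Together with (6), this yields $\mathcal E(q)\le C_b|q^*u|$. But $q^*u=(G\bar q)_j$ and $\mathcal E(\bar q)=\mathcal E(q)$. So (15) implies

$$\mathcal E(q)^{1/2}\le C_b\frac{\sqrt{\log\kappa}}\kappa,\qquad |(Gq)_j|\le C_b .\tag{20}$$

By (7) and Lemma 1,

$$c_b\le|T_{jj}|\le4\pi,\qquad Te_j=T_{jj}(e_j+q),\qquad (KT)_{jj}=T_{jj}\big(1+(Kq)_j\big).\tag{21}$$

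We may assume $f\le\kappa$. By (13) with $r\le f^2$, and by (20),

$$\|Te_j\|_K^2\le C(1+f^2\|q\|^2)\le C_b\Big(1+\frac{f^2\log\kappa}{\kappa^2}\Big)\le C_b\log(ef).$$

The last step holds because $x^{-2}\log(ex)$ decreases for $x\ge1$.

If $f=1$, then $K=I$ and $(Kq)_j=q_j=0$, so (21) finishes the proof. For $2\le f\le\kappa$, it suffices by (21) to show

$$|(Kq)_j|\le C_bf/\kappa.\tag{22}$$

Summing geometric series gives

$$|K_{jm}|\le\min\Big(1,\frac f{|j_1-m_1|}\Big)\min\Big(1,\frac f{|j_2-m_2|}\Big).$$

Let $B$ be the square with center $j$ and half-side $\kappa^{1+\gamma}$. The last bound implies

$$\sum_m|K_{jm}|^2\le Cf^2,\qquad \sum_{m\notin B}|K_{jm}|^2\le Cf^2\kappa^{-\gamma},\qquad \sum_m|K_{jm}||g_{m-j}|\le\frac{Cf}\kappa.\tag{23}$$

For the third inequality, write $\langle t\rangle=\max(1,|t|)$. Then $|m|\ge\langle m_1\rangle^{1/2}\langle m_2\rangle^{1/2}$ for $m\ne0$, and $\sum_t\min(1,f/|t|)\langle t\rangle^{-1/2}\le C\sqrt f$.

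By (23), the sites outside $B$ contribute at most $Cf\kappa^{-\gamma/2}\|q\|$ to $(Kq)_j$.

Inside $B$ we use (5). Put $v_m=K_{jm}X_m$ for $m\in B\cap\mathcal S\setminus\{j\}$, and $v_m=0$ otherwise. Then $\|v\|\le Cf$ and

$$\sum_{m\in B}K_{jm}q_m=\sum_mv_mg_{m-j}+v^{\mathsf T}Gq .$$

The first sum is at most $Cf/\kappa$ in modulus, by (23). For the second term, write

$$G=H_2+(i-1)H_1-i\delta I .$$

By (19), the restrictions of $H_1$ and $H_2$ to $B$ have norm at most $C\kappa^{-\gamma}$. The Cauchy–Schwarz inequality for these two positive forms gives

$$|v^{\mathsf T}Gq|\le C\kappa^{-\gamma/2}\|v\|\,\mathcal E(q)^{1/2}.$$

Collecting terms and using (20),

$$|(Kq)_j|\le\frac{Cf}\kappa+C_b\frac f\kappa\,\kappa^{-\gamma/2}\sqrt{\log\kappa}.$$

This proves (22). ∎

## 7. Screen construction: proof of Lemma 4

We choose $C_1$ large, and then $C_0$ large in terms of $C_1$. Until the last line, constants $C$ are independent of both. Thus we may assume $Cd^2\le R\le2\kappa^{1+\gamma}$. We may also assume $Q(0)=0$, and we write $\chi_m=e^{iQ(m)}$.

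The idea is to make the single-scattered sources reproduce $-P(0)$ on $\mathcal P_d$. A fixed point argument then absorbs all higher orders of scattering.

### 7.1. Two polynomial estimates

Markov's inequality gives $\|\partial_iP\|_R\le d^2\|P\|_R/R$ for $P\in\mathcal P_d$. So $|P|\ge\|P\|_R/2$ at no fewer than $cR^2/d^4$ points of $B'$. Hence

$$\|P\|_R^2\le Cd^4R^{-2}\sum_{m\in B'}|P(m)|^2 .\tag{24}$$

Next we construct weights $\psi_m$, $m\in B'$, such that

$$|\psi_m|\le\frac{|g_m|}8,\qquad \Big|P(0)-\sum_{m\in B'}\psi_mP(m)\Big|\le C\Big(d^{-3}+\frac{d^4}R\Big)\|P\|_R\quad(P\in\mathcal P_d).\tag{25}$$

Fix a Schwartz function $\Psi$ on $\mathbb R$ whose Fourier transform equals $1$ on $[-1,1]$. Put

$$\varphi(x)=\frac{d\,\Psi\big(d\arcsin(x/R)\big)}{\sqrt{R^2-x^2}}\,\mathbf 1_{|x|\le R/2},\qquad \psi_m=\varphi(m_1)\varphi(m_2).$$

Since $|\varphi(x)|\le C\min(d/R,1/|x|)$, we have $|\psi_m|\le Cd/(R|m|)\le C|g_m|/C_1$. This gives the first part of (25).

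The function $P(R\sin\vartheta_1,R\sin\vartheta_2)$ is a trigonometric polynomial of degree less than $d$ in each variable, bounded by $\|P\|_R$. Its integral over $\mathbb R^2$ against $d^2\Psi(d\vartheta_1)\Psi(d\vartheta_2)$ is therefore $P(0)$. Restricting to $|\vartheta|_\infty\le\pi/6$ changes this integral by at most $Cd^{-3}\|P\|_R$.

After the substitution $x_i=R\sin\vartheta_i$, the restricted integral becomes $\int\varphi(x_1)\varphi(x_2)P(x)\,dx$. On $[-R/2,R/2]^2$, the integrand is $O(d^2R^{-2}\|P\|_R)$ and its gradient is $O(d^4R^{-3}\|P\|_R)$. Replacing the integral by the sum over $B'$ thus costs $O(d^4\|P\|_R/R)$. This proves (25).

### 7.2. The fixed point

Let

$$\mathcal Y=\Big\{y\in\mathcal P_d:\|y\|_R\le\frac1{12\kappa R}\Big\}.$$

For $y\in\mathcal Y$ and $m\in B'$ we have $|y(m)|\le|g_m|/8$. Define

$$X_m=\frac i2+\frac{y(m)-\psi_m}{\chi_mg_m},\qquad m\in B'.$$

Then $|X_m-i/2|\le1/4$, so the object is passive. By Lemma 1, the vector $q=T'Ge_0$ exists and depends continuously on $y$. It satisfies

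$$\|q\|\le4\pi\Big(\sum_{B'}|g_m|^2\Big)^{1/2}\le\frac{C\sqrt{\log\kappa}}\kappa .$$

By (19),

$$\sum_{m\in B'}|(Gq)_m|\le(2R+1)\,C\kappa^{-\gamma}\|q\|\le CC_1d\,\kappa^{-\gamma/2}.\tag{26}$$

Equation (5) reads

$$\chi_mq_m=y(m)-\psi_m+\tfrac i2\chi_mg_m+\chi_mX_m(Gq)_m .$$

So for $w=e_0+q$ and $P\in\mathcal P_d$,

$$\sum_mw_m\chi_mP(m)=\sum_{B'}y(m)P(m)+\Lambda_y(P),\tag{27}$$

where

$$\Lambda_y(P)=\Big(P(0)-\sum_{B'}\psi_mP(m)\Big)+\frac i2\sum_{B'}\chi_mg_mP(m)+\sum_{B'}\chi_mX_m(Gq)_mP(m).$$

The three terms are bounded by (25), (18) and (26), respectively. Hence

$$|\Lambda_y(P)|\le\epsilon\|P\|_R,\qquad \epsilon=C\big(d^{-3}+C_1d^3\kappa^{-\gamma/2}\big).$$

By (24), the bilinear form $\sum_{B'}y'(m)P(m)$ is nondegenerate on $\mathcal P_d$. So there is a unique $y'\in\mathcal P_d$, continuous in $y$, such that

$$\sum_{B'}y'(m)P(m)=-\Lambda_y(P)\qquad\text{for all }P\in\mathcal P_d .$$

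Taking $P=\overline{y'}$ and using (24) gives $\|y'\|_R\le Cd^4\epsilon/R^2$. Therefore

$$\kappa R\,\|y'\|_R\le\frac{Cd^3\epsilon}{C_1}\le\frac C{C_1}+Cd^6\kappa^{-1/100}\le\frac C{C_1}+\frac{C}{C_0^{1/100}}\le\frac1{12}.$$

Thus $y\mapsto y'$ maps the compact convex set $\mathcal Y$ continuously into itself. Brouwer's theorem gives a fixed point, and at this point (27) vanishes for every $P$.

Finally, by (5) and (26),

$$\|w\|_1\le1+\sum_{B'}|g_m|+\sum_{B'}|(Gq)_m|\le CC_1d .$$

Since $C_1$ is an absolute constant, this proves (12). ∎

## 8. Conclusion

Superresolution by random illumination survives multiple scattering, but only down to a spacing of order $\sqrt{\lambda\ell_R}$. Above this spacing, energy conservation keeps every scatterer visible, however many others surround it, and the data count of the Born theory suffices. Below it, a passive screen a few Rayleigh lengths across can suppress the signal of a scatterer. The suppression is exponential in the width of the screen, within the range given in Theorem 2.

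The limit concerns the worst case among scatterers whose strength is a fixed fraction of the maximum. The screen is specially designed, and random or much weaker objects may be resolvable at smaller spacings. The model is scalar and planar, with paraxial propagation to the sensors. The constants and the exponent $1/1200$ have not been optimized, so Theorem 2 is an asymptotic statement. Estimating the reflectivities after localization is a nonlinear problem that is not treated here.

## References

1. G. S. Alberti, R. Petit and M. Santacesaria, Localization of point scatterers via sparse optimization on measures, arXiv:2402.00737.
2. H. Ammari, H. Kang, H. Lee and M. Lim, Enhancement of near-cloaking. Part II: the Helmholtz equation, *Comm. Math. Phys.* 317 (2013), 485–502.
3. S. Bahmani and J. Romberg, Compressive deconvolution in random mask imaging, arXiv:1412.7890.
4. W. U. Bajwa, R. Calderbank and S. Jafarpour, Why Gabor frames? Two fundamental measures of coherence and their role in model selection, *J. Commun. Netw.* 12 (2010), 289–307.
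5. A. Chai, M. Moscoso and G. Papanicolaou, Imaging strong localized scatterers with sparsity promoting optimization, arXiv:1309.7664.
6. S. N. Chandler-Wilde and D. P. Hewett, Wavenumber-explicit continuity and coercivity estimates in acoustic scattering by planar screens, *Integral Equations Operator Theory* 82 (2015), 423–449.
7. A. C. Fannjiang, Compressive inverse scattering I. High frequency SIMO/MIMO measurements, arXiv:0906.5405.
8. A. C. Fannjiang, Exact localization and superresolution with noisy data and random illumination, arXiv:1008.3146.
9. A. C. Gilbert, H. W. Levinson and J. C. Schotland, Nonlinear iterative hard thresholding for inverse scattering, arXiv:1903.10875.
10. G. Lugosi and S. Mendelson, Mean estimation and regression under heavy-tailed distributions: a survey, *Found. Comput. Math.* 19 (2019), 1145–1190.
11. M. Rudelson and R. Vershynin, Hanson–Wright inequality and sub-gaussian concentration, *Electron. Commun. Probab.* 18 (2013), no. 82.
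12. F. Schäfer, F. Eckert and T. Wellens, Cooperative scattering of scalar waves by optimized configurations of point scatterers, arXiv:1706.06772.
13. F. Simonetti, Multiple scattering: the key to unravel the subwavelength world from the far-field pattern of a scattered wave, *Phys. Rev. E* 73 (2006), 036619.
14. E. C. Titchmarsh, *The Theory of the Riemann Zeta-Function*, 2nd ed., Oxford University Press, 1986.
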